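# Optimal Multicast QoS Partition with Few Delay Levels: Near-Tight Bounds on Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—An end-to-end delay bound $\hat Q$ can be partitioned optimally over a multicast tree by the distributed dynamic program of Raz and Shavitt, which sends a table of $\hat Q$ costs over every link. We determine how far this traffic can be reduced when every link offers the consecutive delays $0,\dots,Q-1$, $Q$ is fixed, and costs are polynomially bounded integers. Suppose the tree has $n$ links and at most $t$ receivers, $\hat Q\le n$, and messages travel on tree links. For $Q\ge4$, every exact protocol sends $\Omega(n\min\{\hat Q,t,\sqrt n\})$ bits in the worst case, even with randomization and unlimited interaction. A deterministic protocol meets this bound up to polylogarithmic factors. For $Q\le3$, polylogarithmically many bits per link suffice, whether or not the costs are convex.**

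***Index Terms*—Communication complexity, differentiated services, dynamic programming, lower bounds, multicast, quality of service (QoS).**

## I. Introduction

A NETWORK that offers differentiated services sells a short list of delay guarantees on each of its links. To set up a multicast session, one has to buy a guarantee on every link of the tree, so that every receiver meets the end-to-end bound and the total price is minimal. Each price list is known only locally, so the cost of finding the best choice is largely a cost in signaling.

Raz and Shavitt [13] studied this QoS partition problem for discrete cost functions. For integer delays they gave an exact distributed dynamic program, in which each of the $n$ links carries one table entry for every value up to the delay bound $\hat Q$. The traffic is $O(n\hat Q)$ entries, and it may be quadratic in $n$ even when each link has only a handful of prices.

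This paper asks how much of that traffic is necessary. We consider the fully integer cost functions of [13], with delay levels $0,\dots,Q-1$ and integer costs of at most $C$. Let $t$ bound the number of receivers, and put
$$\mu=\min\{\hat Q,\ t,\ \sqrt n\}.$$
We prove three results.

1) For $Q\ge4$ and $\hat Q\le n$, every exact protocol sends $\Omega(n\mu)$ bits on some instance with $C=O(n^{3/2})$. The protocol may be randomized and may use any number of rounds.
2) For every fixed $Q$, a deterministic exact protocol sends $O(\mu\log(nC)+\log^7n\log^2(nC))$ bits per link. The hidden constant is exponential in $Q$.
3) For $Q\le3$, the term with $\mu$ can be dropped. For convex cost functions with any number of levels, a number of bits polylogarithmic in $nQC$ suffices on each link.

Thus, for fixed $Q\ge4$ and polynomial costs, the protocol of [13] is optimal up to a logarithmic factor as long as $\hat Q\le\min\{t,\sqrt n\}$. Over all values of $\hat Q$ and $t$, however, the worst case bit complexity of the problem is $n^{3/2}$ up to a logarithmic factor, and not $n^2$.

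The threshold falls at a natural place: best-effort, bronze, silver and gold, the example used in [13], already make four levels. To see what the fourth level does, consider a branch whose links are worth using only at delay 0 or 3. The branch wastes money unless the budget that reaches it has the right remainder modulo 3. Such branches can force a backbone path to stay in one of two modes, so that one decision determines the levels of many links. With $N$ branches of length about $N$, we give the backbone a concave cost with $N$ independent perturbations. This is where $\sqrt n$ comes from, and our upper bounds show that no other construction does substantially better.

Convex cost functions were treated by Lorenz and Orda [10], and faster approximation schemes for general ones were given in [11], [12]. We know of no earlier communication lower bound for QoS partition. Jukna [8] bounded the size of knapsack tables from below, for a restricted class of dynamic programs. Traffic on the links of a multicast tree was studied for cost sharing in [5], [4]. As in [4], we place the two inputs of a communication problem at the ends of a long path. Ghadiri *et al.* [6] minimize sums of low-dimensional convex functions with near-linear total communication, but they use a shared blackboard, which does not give a small load on every link.

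Our protocols use three familiar tools: clusters with two terminals, as in top trees [1]; geometric improvement through sign-compatible decompositions, as in [7]; and searching near the optimum of a relaxation, as in [3], [2]. The search radius in [3] depends on the number of constraints, and in [2] it grows very rapidly with the treedepth. Neither gives the radius $O(\sqrt n)$ needed here.

Section II defines the model, and Section III proves the lower bound. Section IV treats three levels, and Section V builds on it to treat any fixed number of levels. Section VI lists open questions.

## II. Model

### A. Partitions

The multicast tree $T$ is rooted and has $n\ge2$ links. Its leaves are the receivers. We write a link as $e=(u,v)$, where $u$ is the parent of $v$. Let $q=Q-1\ge1$. Each link has a nonincreasing cost function $c_e:\{0,\dots,q\}\to\{0,\dots,C\}$.

A *partition* $x$ gives each link a delay $x_e\in\{0,\dots,q\}$, and its cost is $c(x)=\sum_e c_e(x_e)$. The *budget* $b_v$ of a node $v$ is the integer $\hat Q$ minus the total delay from the root to $v$. A partition is *feasible* if all budgets are nonnegative, and *optimal* if it is a cheapest feasible partition. We may assume $0\le\hat Q\le qn$.

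### B. Protocols

Each node knows $n$, $Q$, $C$, $\hat Q$, its parent, and the cost functions of its own links. The root starts the protocol, and messages are nonempty bit strings that travel on tree links. The network is asynchronous, so silence carries no information. An *exact* protocol ends with every node knowing the delays of its own links in one common optimal partition. The *load* of a protocol is the largest number of bits sent over a link.

A *sweep* is a pass from the leaves to the root and back. One sweep with load $O(\log n)$ can count the leaves or number the links. We also use the following restriction of the dynamic program of [13].

*Lemma 1:* Suppose each node $v$ holds an interval $I_v\subseteq[0,\hat Q]$ of at most $W$ integers, and some partition has $b_v\in I_v$ for all $v$. Then a cheapest such partition can be found with load $O(W\log(nQC))$.

*Proof:* For $d\in I_v$ let
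$$f_v(d)=\sum_{e=(v,v')}\ \min_{0\le j\le q}\{c_e(j)+f_{v'}(d-j)\},$$
and let $f_v(d)=\infty$ for other $d$. Each node sends $I_v$ and the values of $f_v$ on it to its parent. The minimizing budgets are then passed down from the root. □

## III. A Lower Bound for Four Levels

In this section $Q=4$. The result extends to larger $Q$ by giving every further level the cost of level 3, since any use of such a level can be replaced locally by level 3.

### A. Surcharges

We first show that monotone costs can forbid levels and can force every receiver to use up its budget. Fix an integer $M\ge1$ and *surcharges* $\rho_e:\{0,1,2,3\}\to\{0,\dots,M\}$. Let $t_e\ge1$ be the number of leaves below $e$, and define
$$c_e(j)=1+Mt_e(3-j)+\rho_e(j).\qquad(1)$$
These functions are positive and nonincreasing. A level is *closed* if its surcharge is $M$, and *open* otherwise. A partition is *tight* if it uses only open levels and every leaf has budget 0.

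*Lemma 2:* If some tight partition has total surcharge below $M$, then the optimal partitions are exactly the tight partitions of least total surcharge.

*Proof:* We have $\sum_e t_ex_e=\sum_{v\text{ leaf}}(\hat Q-b_v)$. Hence $c(x)$ is a constant plus
$$M\sum_{v\text{ leaf}}b_v+\sum_e\rho_e(x_e).$$
This expression is the total surcharge if $x$ is tight, and it is at least $M$ for every other feasible $x$. □

### B. The Tree

Let $X,Y\in\{0,1\}^N$, and put $X_0=0$, $M=5N^2+1$ and $\hat Q=3N+4$. The tree has four parts. Open levels have surcharge 0 unless we say otherwise.

- The *backbone* is a path $u_0,w_1,u_1,\dots,w_N,u_N$ from the root $u_0$. Link $(u_{i-1},w_i)$ has open levels $\{0,1,2\}$, and its level 2 has surcharge
$$\beta_i=5N^2-2i^2-Y_i.$$
Link $(w_i,u_i)$ has open levels $\{0,2\}$.
- A *filter* for $F\subseteq\{0,1,2\}$ is a path of $N+2$ links. The first has open levels $F$, and the others have open levels $\{0,3\}$. For $1\le i\le N$, we hang a filter for $\{1,2\}$ from $w_i$ and a filter for $\{0,1\}$ from $u_i$.
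- The *bridge* is a path of $\ell\ge1$ links below $u_N$, in which only level 0 is open.
- The *tail* is a path of $N$ links below the bridge, with open levels $\{0,3\}$. On its $j$th link, level 3 has surcharge
$$\alpha_j=4j-2-X_j+X_{j-1}.$$

The tree has $2N^2+7N+\ell$ links and $2N+1$ leaves, and the costs (1) are $O(N^3)$. Only the backbone costs depend on $Y$, and only the tail costs depend on $X$.

We call stage $i$ a *switch* if link $(u_{i-1},w_i)$ has delay 2.

*Lemma 3:* Every optimal partition has exactly one switch. Its index $i$ maximizes $X_i+Y_i$, and exactly $i$ tail links have delay 3.

*Proof:* A filter for $F$ can use up a budget $b\in[0,3N+4]$ with open levels if and only if $b\bmod3\in F$. The budget of $u_0$ is 1 modulo 3. In a tight partition, stage $i$ must therefore follow one of the rows below, where budgets are taken modulo 3.

| Budget of $u_{i-1}$ | Delays | Budget of $w_i$ | Budget of $u_i$ | Surcharge |
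|:-:|:-:|:-:|:-:|:-:|
| 1 | 0, 0 | 1 | 1 | 0 |
| 0 | 1, 2 | 2 | 0 | 0 |
| 1 | 2, 2 | 2 | 0 | $\beta_i$ |
| 0 | 2, 0 | 1 | 1 | $\beta_i$ |

The tail can use up only a multiple of 3, so the number of switches is odd. Three or more switches cost at least $3(3N^2-1)>5N^2$.

With a single switch at stage $i$, the backbone delay is $4+3(N-i)$, and the tail receives budget $3i$. All filters can be made tight, and exactly $i$ tail links must take delay 3. Since $\alpha_1\ge1$ and $\alpha_{j+1}-\alpha_j\ge2$, the cheapest choice is the first $i$ links, at a surcharge of $2i^2-X_i$. The total surcharge is then
$$\beta_i+2i^2-X_i=5N^2-X_i-Y_i<M.$$
The claim follows from Lemma 2. □

### C. The Reduction

In the set disjointness problem, Alice holds $X$, Bob holds $Y$, and they must decide whether $X_i=Y_i=1$ for some $i$. For any fixed error probability below $1/2$, this takes $\Omega(N)$ bits of communication, even with shared randomness [9], [14].

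*Theorem 1:* Let $Q\ge4$ and $\hat Q\le n$, and let $\mu=\min\{\hat Q,t,\sqrt n\}$ exceed a sufficiently large constant. There is a tree with $n$ links and at most $t$ receivers that has the following property. Every protocol that finds an optimal partition with probability at least $2/3$, for all cost functions with $C=O(n^{3/2})$, sends $\Omega(n\mu)$ bits in expectation on some input. This holds even if the tree is known to all nodes.

*Proof:* Take $N=\lfloor\mu/7\rfloor$. Then $3N+4\le\hat Q$, $2N+1\le t$, and $2N^2+7N<n/5$. Above $u_0$ add a path of at most $n/3$ links, each with a single open level, whose open delays sum to $\hat Q-3N-4$. Lemma 3 is unaffected. Put all remaining links in the bridge, so that $\ell\ge n/3$.

Order the nodes so that those of the bridge and the tail come last, from top to bottom. Fix the schedule that always activates the last node with a pending message. Suppose that, under this schedule, the protocol sends at most $\Lambda$ bits in expectation on every input.

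Alice and Bob pick a bridge link uniformly at random. Alice simulates the nodes below it, and Bob simulates the rest. Whenever Bob passes a message across, Alice runs her nodes until none has a pending message, and returns the messages that cross back. This reproduces the fixed schedule, whichever link was picked. Delimiting messages and turns costs a constant factor.

The chosen link carries at most $\Lambda/\ell$ bits in expectation. The players give up if it carries more than $12\Lambda/\ell$ bits, which has probability at most $1/12$. If the simulation ends with an optimal partition, both players know the index $i$ of Lemma 3, and they exchange $X_i$ and $Y_i$. This decides disjointness with error at most $5/12$ and $O(\Lambda/\ell+1)$ bits. Hence $\Lambda=\Omega(\ell N)=\Omega(n\mu)$. □

Zero delays are not needed for the $\Omega(\sqrt n)$ bound on the load. In the tree of Section III-B take $\ell=1$, and extend every leaf to depth $3N+2$ by links whose only open level is 0. Then add 1 to every delay and $3N+2$ to $\hat Q$. This gives an equivalent instance with levels $1,\dots,4$ and $O(N^2)$ links, whose bridge carries $\Omega(N)$ bits.

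## IV. Three Levels

In this section $q\le2$. The protocol keeps a feasible partition, and in each iteration it removes a constant fraction of the excess cost. The problem is not convex, but we show that partitions can be averaged provided that we track the parity of each budget as well as its value. For an integer $d$, let
$$\phi(d)=(d,\ d\bmod2)\in\mathbb R^2,\qquad d\bmod 2\in\{0,1\}.$$

### A. Mixed Partitions

*Definition 1:* A *mixed partition* gives each node $v$ a vector $(m_v,\pi_v)$, equal to $\phi(\hat Q)$ at the root. It gives each link $e=(u,v)$ a finitely supported distribution on integer pairs $(d,d')$ with $d'\ge0$ and $0\le d-d'\le q$, such that
$$\mathbf E\,\phi(d)=(m_u,\pi_u),\qquad \mathbf E\,\phi(d')=(m_v,\pi_v).$$
Its cost is $\sum_e\mathbf E\,c_e(d-d')$.

Note that two links which meet at a node need not give its budget the same distribution.

*Lemma 4:* For every mixed partition there is a feasible partition, of no greater cost, with $|b_v-m_v|\le2$ for all $v$.

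*Proof:* We build random budgets $D_v$ from the root down. Each $D_v$ will be supported within three consecutive integers and satisfy $\mathbf E\,\phi(D_v)=(m_v,\pi_v)$. On each link, $D_u-D_v$ will be distributed as $d-d'$. At the root we take the constant $\hat Q$.

Given $D_u$ and a link $(u,v)$, consider the joint distributions of $D_u$ and a delay $\xi$ in which $\xi$ is distributed as $d-d'$ and $D_u-\xi$ is odd with probability $\pi_v$. One exists: $D_u$ and $d$ are odd with the same probability, so we may draw $\xi$ given the parity of $D_u$ just as $d-d'$ is drawn given the parity of $d$. Choose one that minimizes $\mathbf E(D_u-\xi)^2$, and put $D_v=D_u-\xi$.

Suppose its support contains $(d_1,\xi_1)$ and $(d_2,\xi_2)$ with $(d_2-\xi_2)-(d_1-\xi_1)\ge3$. The numbers $i=d_2-d_1$ and $j=\xi_1-\xi_2$ are at most 2 and sum to at least 3. So both are positive, and one of them is 2. Move a small equal mass from the two pairs to $(d_1,\xi_2)$ and $(d_2,\xi_1)$. This preserves both marginals. With $y=d_1-\xi_1$, the values $y$ and $y+i+j$ of $D_v$ are replaced by $y+j$ and $y+i$. The number of odd values is the same, and the sum of squares falls by $2ij$. This contradicts minimality, so $D_v$ has the required support.

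Since $d'\ge0$, we have $m_v\ge\pi_v$. If $D_v$ could be negative, all its values would be at most 1. Then $D_v-(D_v\bmod2)$ would never be positive and would sometimes be negative, giving $m_v<\pi_v$. Thus every outcome is a feasible partition with budgets within 2 of the means. Some outcome costs no more than the expectation. □

### B. Pieces

Let $x$ be the current feasible partition, with budgets $b$, and let $x^*$ be an optimal one. If we replace $x$ by $x^*$ on a set $S$ of links, the budget of $v$ changes by
$$z^S_v=\sum_{e\in S,\ e\text{ above }v}(x_e-x^*_e).$$

*Lemma 5:* The links can be divided into sets, called *pieces*, such that at every node $v$:

1) every piece $P$ has $|z^P_v|\le2$;
2) the nonzero values $z^P_v$ all have the same sign;
3) at most one piece has an odd value.

*Proof:* We assign links from the root down. For $e=(u,v)$, the values at $v$ are those at $u$, with $j=x_e-x^*_e$ added to the piece that receives $e$. By symmetry, assume that the values at $u$ lie in $\{0,1,2\}$.

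If $j\in\{0,2\}$, start a new piece. If $j=1$, use the piece of value 1. If $j=-1$, use the piece of value 1, or failing that a piece of value 2. If $j=-2$, use a piece of value 2, or failing that the piece of value 1. Whenever no listed piece exists, start a new one.

These rules keep all values in $[-2,2]$ and never create a second odd value. They create a negative value only when all other values are zero. □

We identify a family $S$ of pieces with its union. By property 2, $b_v+z^S_v$ lies between the budgets of $v$ under $x$ and under $x^*$, so the replacement on $S$ is feasible. By property 3,
$$\phi(z^S_v)=\sum_{P\in S}\phi(z^P_v).\qquad(2)$$
The pieces are used only in the analysis.

### C. Clusters and Patterns

A *cluster* is a connected set of links with one or two *terminals*, which include all the nodes it shares with other links. The first cluster is $T$, with the root as its terminal.

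A cluster with $k\ge2$ links is split at a *center* $w$. It has one *part* for each of its links at $w$, consisting of that link and everything behind it. The terminals of a part are $w$ and the old terminals that it contains. To choose $w$, take a centroid, that is, a node at which every part would have at most $\lceil k/2\rceil$ links. If the cluster has one terminal, $w$ is the centroid. If it has two, $w$ is the node nearest to the centroid on the path between them.

Every split has at least two parts, and every part has at most two terminals. A part with more than $\lceil k/2\rceil$ links has only one terminal. Hence we reach single links after at most $H=2\lceil\log_2n\rceil$ levels, and there are fewer than $n$ splits in all. The centers of one level are found by counting links and terminals within each cluster, with load $O(\log n)$.

Put $\eta=1/(6H)$, so that $(1+3\eta)^H\le2$. Let $\Gamma$ consist of 0 and the integers $\lceil(1+\eta)^j\rceil\le n$, $j\ge0$. For each integer $k\in[0,n]$ there is $k'\in\Gamma$ with $k'\le k\le(1+\eta)k'$.

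*Definition 2:* A *pattern* for two terminals is a pair of integers
$$\big(\pm2(n_0+n_1)+o_1,\ \ \pm2(n_0+n_2)+o_2\big),$$
where the signs are independent, $n_0,n_1,n_2\in\Gamma$, and $|o_1|,|o_2|\le4$. A pattern for one terminal is the first coordinate of such a pair. A family $S$ of pieces *fits* a cluster if the values of $z^S$ at its terminals form a pattern.

Since $|\Gamma|=O(\log^2n)$, there are $O(\log^6n)$ patterns.

*Lemma 6:* Let $S$ be a family of pieces and $B$ a cluster. The subfamilies of $S$ that fit $B$ can be given nonnegative weights, of total at most $1+3\eta$, so that each piece of $S$ lies in subfamilies of total weight exactly 1.

*Proof:* If $B$ has one terminal, regard all values at the second as zero. Let $S_0,S_1,S_2$ consist of the pieces of $S$ whose absolute values at the terminals are $(2,2)$, $(2,0)$ and $(0,2)$, respectively. By Lemma 5, at most two of the remaining pieces are nonzero at a terminal. Choose $n_j\in\Gamma$ with $n_j\le|S_j|\le(1+\eta)n_j$.

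Spread weight 1 evenly over the subfamilies that contain all the remaining pieces and exactly $n_j$ pieces of each $S_j$. For each nonempty $S_j$, spread a further weight of $|S_j|/n_j-1\le\eta$ evenly over its subsets of size $n_j$. All these subfamilies fit $B$, because the signs at each terminal agree. A piece of $S_j$ receives weight $(n_j/|S_j|)(1+|S_j|/n_j-1)=1$, and each remaining piece also receives weight 1. □

### D. The Protocol

An iteration first computes a table $A_B$, indexed by patterns, for every cluster $B$. We write $p_v$ for the value of pattern $p$ at terminal $v$.

A *move* of link $e=(u,v)$ is an integer pair $(z_u,z_v)$ with $b_v+z_v\ge0$ and $0\le x_e+z_u-z_v\le q$. Its cost is $c_e(x_e+z_u-z_v)-c_e(x_e)$. For a single link, $A_e(p)$ is the least cost of a move that agrees with $p$ on the terminals.

For a larger cluster $B$, consider the following linear program. It has a variable $\lambda_{B',p'}\ge0$ for each part $B'$ and each finite entry $A_{B'}(p')$. It also has a vector $g_v\in\mathbb R^2$ for each node $v$ that is the center or a terminal of $B$.
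$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{B',p'}\lambda_{B',p'}A_{B'}(p')\\
\text{subject to}\quad&\textstyle\sum_{p'}\lambda_{B',p'}\le1+3\eta&&\text{for each part }B',\\
&\textstyle\sum_{p'}\lambda_{B',p'}\,\phi(p'_v)=g_v&&\text{for each }B'\text{ and each terminal }v\text{ of }B',\\
&g_v=\phi(p_v)&&\text{for each terminal }v\text{ of }B.
\end{aligned}$$
Let $A_B(p)$ be the optimum, rounded up to a multiple of $1/(4n)$. In both cases the entry is $\infty$ if there is no solution. Otherwise a minimizing move, or a minimizing solution $\lambda^p$, is stored locally.

*Lemma 7:* Let $G=c(x)-c(x^*)$. Then $A_T(0)\le-G+1/2$.

*Proof:* Let $\Delta_B(S)=\sum_{e\in B\cap S}(c_e(x^*_e)-c_e(x_e))$. Put $\epsilon_B=0$ for a single link, and $\epsilon_B=1/(4n)+(1+3\eta)\sum_{B'}\epsilon_{B'}$ otherwise. We show by induction that if a family $S$ fits $B$ with pattern $p$, then
$$A_B(p)\le\Delta_B(S)+\epsilon_B.$$
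For a single link, $(z^S_u,z^S_v)$ is a move of cost $\Delta_B(S)$. For a larger cluster, apply Lemma 6 to $S$ and each part $B'$, and let $\lambda_{B',p'}$ be the total weight of the subfamilies with pattern $p'$. By (2), this is a solution with $g_v=\phi(z^S_v)$. Since $\Delta_{B'}$ is additive over pieces, the induction hypothesis bounds its value by $\sum_{B'}(\Delta_{B'}(S)+(1+3\eta)\epsilon_{B'})$, as required.

The family of all pieces fits $T$ with pattern 0 and has $\Delta_T=-G$. Finally, $\epsilon_T\le(1+3\eta)^H\cdot n/(4n)\le1/2$. □

Next we pass weights down the hierarchy. Start with $\omega_{T,0}=1/2$ and weight zero on the other patterns of $T$. For each part $B'$ of $B$, put
$$\omega_{B',p'}=\sum_p\omega_{B,p}\,\lambda^p_{B',p'}.$$
The weights of any one cluster sum to at most $\frac12(1+3\eta)^H\le1$. Each link $e$ now draws its stored move for $p$ with probability $\omega_{e,p}$, and the move $(0,0)$ with the remaining probability.

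*Lemma 8:* The random pairs $(b_u+z_u,\ b_v+z_v)$ form a mixed partition of cost at most $c(x)+A_T(0)/2$.

*Proof:* A node that is neither the root nor a leaf first becomes a terminal as the center of a cluster containing all its links. The constraints of the linear program give $\sum_p\omega_{B,p}\phi(p_v)$ the same value in all parts of that cluster, and preserve this value in later splits. Since $\phi(0)=0$, all links at $v$ agree on $\mathbf E\,\phi(z_v)$. In the same way, all links at the root give it the value 0. Moreover,
$$\phi(b_v+z_v)=\phi(b_v)+\big(z_v,\ (-1)^{b_v}(z_v\bmod2)\big),$$
so the links also agree on $\mathbf E\,\phi(b_v+z_v)$. This verifies Definition 1.

Table entries were rounded up, so
$$\sum_{B',p'}\omega_{B',p'}A_{B'}(p')\le\sum_p\omega_{B,p}A_B(p)$$
at every split. Hence the expected costs of the moves sum to at most $A_T(0)/2$. □

*Theorem 2:* For $Q\le3$ there is a deterministic exact protocol with load $O(\log^7n\log^2(nC))$.

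*Proof:* Start with all delays zero, and repeat three steps.

1) Compute the tables from small clusters to large ones. The table of each part is sent, along links of that part, to the center of the enclosing cluster. Finite entries are multiples of $1/(4n)$ of magnitude $O(nC)$.
2) Send the weights back along the same routes, rounded to $O(\log n)$ bits. A rounding error grows by a factor of at most 2 in $\ell_1$ norm on its way to a link, and stored moves have size $O(n)$. This precision therefore lets every node estimate the mean $m_v$ of the exact mixed partition of Lemma 8 to within 1.
3) Apply Lemma 1, with $I_v$ the integers of $[0,\hat Q]$ within 3 of the estimate. The result is the new $x$.

By Lemmas 4, 7 and 8, the excess cost falls from $G$ to at most $G/2+1/4$. It is an integer and is initially at most $nC$, so it is zero after $O(\log(nC))$ iterations. Each link lies in $O(\log n)$ clusters, so it carries $O(\log^7n\log(nC))$ bits per iteration. □

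## V. Any Fixed Number of Levels

### A. Convex Cost Functions

*Corollary 1:* For convex cost functions and any $Q$, there is a deterministic exact protocol with load $O(\log^7(nQ)\log^2(nQC))$.

*Proof:* Replace each link $e$ by a path of $q$ links with two levels. The $j$th costs $c_e(j-1)-c_e(j)$ at delay 0, and nothing at delay 1. By convexity, the cheapest way to give this path total delay $j$ costs $c_e(j)-c_e(q)$. The upper end of $e$ simulates the new nodes, and we apply Theorem 2. □

### B. The General Case

We now solve a convex relaxation and search near its optimum. Let $L=\operatorname{lcm}(1,\dots,q)$ and $J=qn^2+1$. To break ties, give the links distinct numbers $i_e\in\{1,\dots,n\}$ and replace $c_e(j)$ by
$$LJ\,c_e(j)+i_e(q-j).$$
The added terms total less than $J$, so an optimum for the new costs is optimal for the old ones. From now on, $c_e$ denotes the new cost function and $\bar c_e$ its lower convex envelope on $[0,q]$. Every slope of $\bar c_e$ is an integer congruent to $-i_e$ modulo $J$, so no two links share a slope.

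Let $y$ be an optimal partition for the costs $\bar c_e$. Call a link *fractional* if $\bar c_e(y_e)<c_e(y_e)$. For such a link, $0<y_e<q$ and $\bar c_e$ is linear on $[y_e-1,y_e+1]$.

Fix an integer $r\ge0$. A node is *tall* if some downward path of $r$ links starts at it, and *short* otherwise. The tall nodes form a rooted subtree, the *skeleton*. Let $k$ be its number of leaves. A downward path that goes from a tall node into a short child has at most $r$ links. Therefore:

$(*)$ If a tall node has budget at least $qr$, then all budgets in the subtrees of its short children are nonnegative, whatever delays are used there.

A *chain* is a maximal downward path of the skeleton whose inner nodes have exactly one tall child. A downward path shares links with at most $k$ chains.

*Lemma 9:* A downward path of the skeleton contains at most $k+qr+1$ fractional links.

*Proof:* Consider the budgets of $y$. Fractional links have positive delay, so their lower ends along the path have distinct budgets. At most $qr+1$ of these budgets are $qr$ or less.

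Suppose one chain has two fractional links whose lower ends both have budget above $qr$. Move one unit of delay from either link to the other. Budgets change, by one, only at the chain nodes between the two links and in the subtrees of their short children. By $(*)$, both directions are feasible. The two slopes differ, so one direction lowers $\bar c(y)$, a contradiction. Hence each chain has at most one such link. □

A *run* is a maximal subpath of a chain that has no fractional link. Put
$$s=2k+qr+1,\qquad Z=s(qL+q),\qquad R=2qr+2Z+L.$$
By Lemma 9, a downward path of the skeleton meets at most $s$ runs and at most $s$ fractional links.

*Lemma 10:* Some optimal partition has a budget within $R$ of that of $y$ at every node.

*Proof:* If the skeleton is empty, any two budgets of a node differ by at most $qr$. Otherwise, let $x$ be an optimal partition that agrees with $y$ on as many links as possible, and suppose that their budgets differ by more than $R$ at some node. Call the partition with the larger budget at that node *rich*, and the other *poor*. Let $\delta_v$ be the rich budget minus the poor budget at $v$. The *step* of a link $(u,v)$ is $\delta_v-\delta_u\in[-q,q]$. By passing to the lowest tall ancestor, we find a tall node $v$ with
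$$\delta_v>qr+2Z+L.$$

An *ascent* is a set of $L/j$ links of one run that all have step $j$, for some $j\in\{1,\dots,q\}$. A *descent* is such a set with step $-j$. If a downward path of the skeleton contains no ascent, its positive steps sum to at most $Z$, since each run contributes less than $qL$ and each fractional link at most $q$. The corresponding bound holds for descents and negative steps.

Since $\delta$ is zero at the root, the path from the root to $v$ contains an ascent. Choose one, $U$, whose top link is as low as possible. Let $u$ and $w$ be the lower ends of the top and bottom links of $U$. The path from $u$ to $v$ contains no ascent, so $\delta\ge\delta_v-Z$ all along it.

Call a tall node at or below $w$ *exposed* if the path from $w$ to it contains no descent. At exposed nodes, $\delta\ge\delta_v-2Z$. For every unexposed tall child of an exposed node, select a descent on the path from $w$ to that child. This descent ends with the link into the child. The children in question are pairwise incomparable, and the skeleton does not branch inside a run. So no downward path meets two selected descents, and the path to each unexposed tall node below $w$ contains a whole one.

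Let $S$ be the union of $U$ and the selected descents. Exchange the delays of $x$ and $y$ on $S$, obtaining $x'$ and $y'$. At each node, the poor budget rises and the rich budget falls by the sum of the steps of the links of $S$ above that node. This sum lies in $[0,L]$. At a tall node, it is positive only if the node is exposed or lies on the path from $u$ to $w$. At those nodes the rich budget was at least $\delta>qr+L$, so it remains at least $qr$. A short node undergoes the same change as its lowest tall ancestor. By $(*)$, both $x'$ and $y'$ are feasible.

On $S$ we have $c_e(y_e)=\bar c_e(y_e)$ and $\bar c_e(x_e)\le c_e(x_e)$. Therefore
$$c(x')+\bar c(y')\le c(x)+\bar c(y).$$
Since $\bar c(y')\ge\bar c(y)$, the partition $x'$ is optimal. Every link of $S$ had a nonzero step, so $x'$ agrees with $y$ on more links than $x$ does. This is a contradiction. □

*Theorem 3:* For every fixed $Q$, there is a deterministic exact protocol whose load on trees with at most $t$ receivers is
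$$O\big(\min\{\hat Q,t,\sqrt n\}\log(nC)+\log^7n\log^2(nC)\big).$$

*Proof:* We have $R=O(q^2L(r+k))$. Taking $r=0$ gives $k\le t$. Taking $r=\lceil\sqrt n\rceil$ gives $k\le\sqrt n$, because the leaves of the skeleton start disjoint paths of $r$ links. So Lemma 10 holds with radius $O(q^2L\min\{t,\sqrt n\})$.

The protocol numbers the links, counts the leaves, and computes $y$ and its budgets by Corollary 1. It then applies Lemma 1, with $I_v$ the integers of $[0,\hat Q]$ within this radius of the budget of $v$ under $y$. □

## VI. Discussion

For a fixed number of consecutive delay levels and polynomial costs, we have determined the worst case bit complexity of exact multicast QoS partition up to polylogarithmic factors. A polynomial load requires nonconvex costs, many receivers, and at least four levels, all at once. In particular, Theorem 3 gives polylogarithmic load for unicast with any fixed number of levels.

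Two questions remain open. First, our protocols replace the single exchange of tables in [13] by polylogarithmically many passes, and we do not know the best tradeoff between passes and bits. Second, Theorem 3 loses the factor $\operatorname{lcm}(1,\dots,Q-1)$. It would be interesting to know whether the load stays near $\sqrt n$ when the number of levels grows like $\log n$.
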